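# Preservation of Supermodularity in Parametric Optimization: Short Proofs by Quadratic Tests and Affine Minorants

Claude

*Autonomous unpublished manuscript*

This paper gives short proofs of the six characterizations, due to Chen, Long and Qi, of the constraint sets that preserve supermodularity, with or without concavity, under parametric maximization. As in their work, the constraint set has a closed graph and the feasible parameters do not form a chain. For objectives that depend on the parameter, we obtain both characterizations by testing concave quadratic functions only. For objectives that do not, we obtain the other four from one proposition, which reduces each of them to a comparison of linear functions. The two characterizations for linear objectives are proved for bounded or polyhedral feasible sets. For arbitrary closed feasible sets, we prove them with a closure operation added and show that it cannot be omitted.

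*Key words:* supermodularity, parametric optimization, mostly-sublattice, affine minorant

## 1. Introduction

Supermodularity is the standard way to express complementarity in economics and operations research. To use it in a dynamic program, one needs to know that it survives the maximization carried out in each period. This leads to the problem

$$g(t)=\sup\{f(x,t):x\in\mathcal S_t\}.\tag{1}$$

Here $\mathcal X\subseteq\mathbb R^{n_1}$ and $\mathcal T\subseteq\mathbb R^{n_2}$ are sublattices, $f$ is a real function on $\mathcal X\times\mathcal T$, and $\mathcal S_t=\{x:(x,t)\in\mathcal S\}$ is the *fiber* over $t$ of a set $\mathcal S\subseteq\mathcal X\times\mathcal T$. Let $\mathcal D=\{t:\mathcal S_t\ne\emptyset\}$.

The classical result is that $g$, if finite on $\mathcal D$, is supermodular there whenever $f$ is supermodular and $\mathcal S$ is a sublattice (Topkis 1998, Theorem 2.7.6). Chen, Long and Qi (2021), henceforth CLQ, determine exactly how far the condition on $\mathcal S$ can be relaxed. Their main result consists of the six equivalences in Table 1. In each row, $g$ has the listed property for every listed objective if and only if $\mathcal S$ meets the listed condition. Sections 2 and 3 give the definitions and precise statements.

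| Case | Objective $f$ | Property of $g$ | Condition on $\mathcal S$ | In CLQ |
|---|---|---|---|---|
| (a) | Supermodular | Supermodular | Mostly-sublattice | Theorem 3 |
| (b) | Concave, supermodular | Concave, supermodular | Convex mostly-sublattice | Theorem 5 |
| (c) | Supermodular, free of $t$ | Supermodular | Additive mostly-sublattice with $\mathcal W^1$ | Theorem 6 |
| (d) | Concave, supermodular, free of $t$ | Concave, supermodular | Additive mostly-sublattice with $\mathcal W^2$, and (6) | Theorem 8 |
| (e) | Linear in $x$, free of $t$ | Supermodular | Additive mostly-sublattice with $\mathcal W^3$ | Theorem 10 |
| (f) | Linear in $x$, free of $t$ | Concave, supermodular | Additive mostly-sublattice with $\mathcal W^3$, and (6) | Theorem 13 |

**Table 1.** The six characterizations. The set $\mathcal S$ is closed and $\mathcal D$ is not a chain. In (e) and (f), the fibers are all bounded or all polyhedral.

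Our purpose is to prove all six by simpler means. The original proofs treat the cases one at a time and draw on six auxiliary lemmas. We shorten them in three ways.

1. One explicit quadratic function shows that the mostly-sublattice condition is necessary in both (a) and (b).
2. For the convexity of $\mathcal S$ in (b), we first show that the fibers over the relative interior of $\mathcal D$ are convex. This removes the long analysis of ordered parameter pairs in CLQ.
3. In (c)–(f), we replace $f$ by an affine minorant that is exact at two given points. This removes the case analysis of convex coefficients, and it handles concavity and supermodularity with the same argument.

Apart from the textbook facts listed below, the proofs are self-contained. CLQ also translate their conditions into matrix criteria for polyhedra and apply them to assemble-to-order systems. We do not revisit those separate results.

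The six statements and their defining concepts belong to CLQ. We also take from them the use of separation and the idea of testing a linear function minus a distance penalty. The sufficiency argument in (a) is that of Topkis (1998). Quah (2007) combines concavity with supermodularity on the parallelogram spanned by two points, their meet and their join, in order to compare optimal solutions. Dziewulski and Quah (2019, 2024) study closely related additive conditions on sets for linear objectives. Our minorant is the two-element case of the modular bounds for set functions in Nemhauser et al. (1978), extended to the parallelogram by concavity. Passing to the limit in a quadratic penalty goes back to Courant (1943). Among later papers, Long et al. (2024) characterize supermodularity for linear minimization problems, and Zhou et al. (2026) apply the criteria of Long et al. and CLQ to network interdiction. We know of no earlier simplification of the proofs of CLQ.

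Section 2 treats general objectives, Section 3 treats objectives free of the parameter, and Section 4 concludes. The proofs are in the appendix.

**Notation and convention:** Following CLQ, we assume that $\mathcal S$ is nonempty and closed and that $\mathcal D$ contains an unordered pair. We write $\|\cdot\|$ and $\operatorname{dist}$ for the Euclidean norm and distance. For $\lambda\in(0,1)$, let $x_\lambda=\lambda x'+(1-\lambda)x''$ and $t_\lambda=\lambda t'+(1-\lambda)t''$. A supremum over the empty set is $-\infty$, and so is any sum with a term $-\infty$.

As in CLQ, supermodularity of $g$ on $\mathcal D$ includes the requirement that $\mathcal D$ be a sublattice, and concavity includes the requirement that it be convex. The two properties thus read

$$g(t')+g(t'')\le g(t'\wedge t'')+g(t'\vee t'')\quad\text{for all unordered }t',t''\in\mathcal D,\tag{2}$$

$$\lambda g(t')+(1-\lambda)g(t'')\le g(t_\lambda)\quad\text{for all }t',t''\in\mathcal D,\ \lambda\in(0,1).\tag{3}$$

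CLQ take the suprema in (1) to be attained. Every objective that we test in (a)–(d) attains them, so these cases hold whether or not such a restriction is imposed. Cases (e) and (f) are discussed in Section 3.

We use the rearrangement inequality for real numbers,

$$ac+bd\le(a\wedge b)(c\wedge d)+(a\vee b)(c\vee d),\tag{4}$$

and three facts from Rockafellar (1970).

- **(F1)** A point $x$ lies in the closure of a convex set $C$ if and only if $\ell(x)\le\sup_C\ell$ for every linear $\ell$ (Theorem 13.1).
- **(F2)** A nonempty convex set $C$ has a nonempty relative interior $\operatorname{ri}C$. If $x'\in\operatorname{ri}C$ and $x''\in C$, then $x_\lambda\in\operatorname{ri}C$ (Theorems 6.1 and 6.2).
- **(F3)** The convex hull of a compact set is compact, and the sum of two polyhedra is a polyhedron (Theorem 17.2 and Corollary 19.3.2).

## 2. Main Results for General Objectives

We begin with objectives that may depend on $t$.

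**Definition 1** (CLQ). The set $\mathcal S$ is a *mostly-sublattice* if $x'\wedge x''\in\mathcal S_{t'\wedge t''}$ and $x'\vee x''\in\mathcal S_{t'\vee t''}$ whenever $(x',t'),(x'',t'')\in\mathcal S$ and $t',t''$ are unordered.

**Theorem 1.** *Let $\mathcal S$ be closed and let $\mathcal D$ contain an unordered pair.*

*(a) Every supermodular $f$ yields a supermodular $g$ if and only if $\mathcal S$ is a mostly-sublattice.*

*(b) Let $\mathcal X$ and $\mathcal T$ be convex. Every concave supermodular $f$ yields a concave supermodular $g$ if and only if $\mathcal S$ is a convex mostly-sublattice.*

*In both parts, the condition on $\mathcal S$ follows as soon as $g$ has the stated property for those concave supermodular quadratic polynomials $f$ that attain their maxima in (1).*

The last sentence strengthens the result of CLQ. The reason behind it is that $x'-x''$ may have any sign pattern, but an unordered pair $t',t''$ supplies both signs. Hence some nondecreasing affine map $h$ sends $t'$ to $x'$ and $t''$ to $x''$. The objective $-\|x-h(t)\|^2$ then detects where the graph of $h$ meets $\mathcal S$.

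**Remark 1.** The assumption on $\mathcal D$ is used only to prove convexity in (b). Some such assumption is needed there, because every $\mathcal S$ preserves both properties when $\mathcal D$ is a single point.

## 3. Main Results for Objectives Free of the Parameter

Now let $g(t)=\sup_{\mathcal S_t}f$ with $f:\mathcal X\to\mathbb R$. We pair three classes of objectives with three sets determined by $x',x''\in\mathcal X$.

| $k$ | Class $\mathcal F^k$ | Set $\mathcal W^k(x',x'')$ |
|---|---|---|
| 1 | Supermodular functions | $\{x',x'',x'\wedge x'',x'\vee x''\}$ |
| 2 | Concave supermodular functions ($\mathcal X$ convex) | $\operatorname{Conv}\mathcal W^1(x',x'')$ |
| 3 | Linear functions | $\mathcal X$ |

We write $\mathcal W^k$ when $x'$ and $x''$ are understood.

**Definition 2** (CLQ). The set $\mathcal S$ is an *additive mostly-sublattice with $\mathcal W^k$* if, whenever $(x',t'),(x'',t'')\in\mathcal S$ and $t',t''$ are unordered,

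$$x'+x''\in\operatorname{Conv}(\mathcal W^k\cap\mathcal S_{t'\wedge t''})+\operatorname{Conv}(\mathcal W^k\cap\mathcal S_{t'\vee t''}).\tag{5}$$

The corresponding condition for concavity is

$$x_\lambda\in\operatorname{Conv}(\mathcal W^k\cap\mathcal S_{t_\lambda})\quad\text{for all }(x',t'),(x'',t'')\in\mathcal S,\ \lambda\in(0,1).\tag{6}$$

**Theorem 2.** *Let $\mathcal S$ be closed and let $k\in\{1,2,3\}$. If $k=2$, assume that $\mathcal X$ is convex. If $k=3$, assume that the fibers are all bounded or all polyhedral.*

*(i) Every $f\in\mathcal F^k$ yields a supermodular $g$ if and only if $\mathcal S$ is an additive mostly-sublattice with $\mathcal W^k$.*

*(ii) Every $f\in\mathcal F^k$ yields a concave $g$ if and only if (6) holds.*

*For $k=3$ and arbitrary closed fibers, both parts hold with the sets in (5) and (6) replaced by their closures.*

Cases (c) and (e) are part (i) with $k=1$ and $k=3$. Cases (d) and (f) are the two parts together, with $k=2$ and $k=3$. If $\mathcal S$ is convex, then (6) holds automatically for $k=2,3$, so the corollaries of CLQ for convex $\mathcal S$ follow as well.

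Both parts of Theorem 2 come from the next statement, which involves no parameters.

**Proposition 1.** *Fix $k\in\{1,2,3\}$, with $\mathcal X$ convex if $k=2$. Let $x',x''\in\mathcal X$, let $A,B\subseteq\mathcal X$ be closed, and let $\lambda\in(0,1)$. Put*

$$H=\lambda\operatorname{Conv}(\mathcal W^k\cap A)+(1-\lambda)\operatorname{Conv}(\mathcal W^k\cap B).$$

*Then $x_\lambda$ lies in the closure of $H$ if and only if*

$$\lambda f(x')+(1-\lambda)f(x'')\le\lambda\sup_Af+(1-\lambda)\sup_Bf\quad\text{for all }f\in\mathcal F^k.\tag{7}$$

The proposition explains the choice of $\mathcal W^k$. On this set, each member of $\mathcal F^k$ lies above an affine function that agrees with it at $x'$ and $x''$. Off this set, a member of $\mathcal F^k$ can be made as negative as we wish. Only linear functions on $\mathcal W^k$ therefore matter.

**Remark 2.** Our proof lets a penalty weight $K$ tend to infinity. Lemma 2 in the appendix of CLQ asserts instead that a finite multiple of the $\ell_1$ distance is an exact penalty for arbitrary closed sets, which is not so. Take $A=\{x\in\mathbb R^2:x_2\ge x_1^2\}$, $W=[0,1]\times\{0\}$ and the objective $x_1$. Its maximum on $A\cap W$ is $0$, whereas the penalized value at $(s,s^2)$ is $s-Ks^2>0$ for small $s>0$. The limit avoids this difficulty and leaves their conclusions intact.

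### Linear objectives and unbounded fibers

If every linear objective attains its maxima in (1), then the fibers are bounded, and Theorem 2 gives (e) and (f) exactly as CLQ state them.

The theorem also covers every polyhedron $\mathcal S$. Its nonempty fibers share a recession cone, so a linear objective either attains a maximum on all of them or is unbounded on all of them. Objectives of the second kind may be discarded, because they satisfy (2) and (3) whenever $f=0$ does.

For other unbounded fibers the closure can matter.

**Example 1.** Let $\mathcal X=\mathbb R^2$, $\mathcal T=\{0,1\}^2$, and

$$\mathcal S_{(1,0)}=\mathcal S_{(0,1)}=\{0\},\qquad\mathcal S_{(0,0)}=\{x:x_2\ge e^{x_1}\},\qquad\mathcal S_{(1,1)}=\mathbb R\times\{0\}.$$

For the only unordered pair and $k=3$, the set in (5) is $\{x:x_2>0\}$. The point $x'+x''=0$ belongs to its closure but not to the set itself. Hence every linear objective yields a supermodular $g$, although (5) fails.

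## 4. Extension and Conclusion

Logarithms commute with suprema. Applying (a) and (c) to $\log f$ therefore gives the same two characterizations for positive log-supermodular objectives, an extension also noted by CLQ.

In summary, the six characterizations rest on two constructions: a concave quadratic objective built from a monotone affine map, and an affine minorant on the parallelogram of two points. The argument for Proposition 1 uses the class $\mathcal F^k$ only through its minorants and penalties, so it may also be useful for other classes of objectives.

## References

Chen X, Long DZ, Qi J (2021) Preservation of supermodularity in parametric optimization: Necessary and sufficient conditions on constraint structures. *Oper. Res.* 69(1):1–12. Result numbers refer to the authors' manuscript and its appendix.

Courant R (1943) Variational methods for the solution of problems of equilibrium and vibrations. *Bull. Amer. Math. Soc.* 49:1–23.

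Dziewulski P, Quah JK-H (2019) Supermodular correspondences and comparison of multi-prior beliefs. Working paper.

Dziewulski P, Quah JK-H (2024) Comparative statics with linear objectives: Normality, complementarity, and ranking multi-prior beliefs. *Econometrica* 92(1):167–200.

Long DZ, Qi J, Zhang A (2024) Supermodularity in two-stage distributionally robust optimization. *Management Sci.* 70(3):1394–1409.

Nemhauser GL, Wolsey LA, Fisher ML (1978) An analysis of approximations for maximizing submodular set functions—I. *Math. Programming* 14:265–294.

Quah JK-H (2007) The comparative statics of constrained optimization problems. *Econometrica* 75(2):401–431.

Rockafellar RT (1970) *Convex Analysis* (Princeton University Press, Princeton, NJ).

Topkis DM (1998) *Supermodularity and Complementarity* (Princeton University Press, Princeton, NJ).

Zhou B, Jiang R, Shen S (2026) Supermodularity and submodularity in network interdiction. arXiv:2606.10345.

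## Appendix

### Proof for Theorem 1

**The "if" parts.** Let $(x',t'),(x'',t'')\in\mathcal S$. If $\mathcal S$ is a mostly-sublattice, $f$ is supermodular and $t',t''$ are unordered, then

$$f(x',t')+f(x'',t'')\le f(x'\wedge x'',t'\wedge t'')+f(x'\vee x'',t'\vee t'')\le g(t'\wedge t'')+g(t'\vee t'').$$

If $\mathcal S$ is convex and $f$ is concave, then $\lambda f(x',t')+(1-\lambda)f(x'',t'')\le f(x_\lambda,t_\lambda)\le g(t_\lambda)$. Taking suprema over $x'$ and $x''$ gives (2) and (3).

**Necessity of the mostly-sublattice condition, in (a) and (b).** Let $(x',t'),(x'',t'')\in\mathcal S$ with $t'_i>t''_i$ and $t'_j<t''_j$. For each coordinate $r$ of $x$, let $h_r(t)$ be the affine function with $h_r(t')=x'_r$ and $h_r(t'')=x''_r$ that depends only on $t_i$ if $x'_r\ge x''_r$, and only on $t_j$ otherwise. Each $h_r$ is a nondecreasing affine function of one coordinate. Hence $h=(h_1,\dots,h_{n_1})$ satisfies

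$$h(t'\wedge t'')=x'\wedge x'',\qquad h(t'\vee t'')=x'\vee x'',\qquad h(t_\lambda)=x_\lambda.$$

Test the concave quadratic function

$$f(x,t)=-\|x-h(t)\|^2.$$

Its cross terms are nonnegative multiples of $x_rt_i$ or $x_rt_j$, so it is supermodular by (4). Since the fibers are closed, the maxima in (1) are attained, $g\le0$, and $g(t)=0$ exactly when $h(t)\in\mathcal S_t$. In particular, $g(t')=g(t'')=0$. Inequality (2) now forces $g(t'\wedge t'')=g(t'\vee t'')=0$, which is the condition in Definition 1. This completes (a).

**Necessity of convexity in (b).** For the same objective, (3) forces $g(t_\lambda)=0$, that is, $x_\lambda\in\mathcal S_{t_\lambda}$. Therefore

$$\mathcal S\text{ contains the segment joining any two of its points over unordered parameters.}\tag{8}$$

Also, $\mathcal D$ is convex by (3). We proceed in three steps.

*Step 1: $\mathcal S_t$ is convex for $t\in\operatorname{ri}\mathcal D$.* Choose unordered $s',s''\in\mathcal D$. For small $\delta>0$, the point $t+\delta(s'-s'')$ is in $\mathcal D$. Let $z\in\mathcal S$ lie over it, and let $u,v\in\mathcal S$ lie over $t$. By (8), $v_\epsilon=(1-\epsilon)v+\epsilon z\in\mathcal S$ for $\epsilon\in(0,1)$. This point lies over $t+\epsilon\delta(s'-s'')$, which is unordered with $t$, so (8) gives $\lambda u+(1-\lambda)v_\epsilon\in\mathcal S$. Let $\epsilon\to0$ and use closedness.

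*Step 2: if $(x',t'),(x'',t'')\in\mathcal S$ and $t_\lambda\in\operatorname{ri}\mathcal D$, then $x_\lambda\in\mathcal S_{t_\lambda}$.* For linear $\ell$ and $\epsilon>0$, the quadratic function $f(x,t)=\ell(x)-\epsilon\|x\|^2$ is concave and supermodular, and it attains its maxima. By (3),

$$\ell(x_\lambda)-\epsilon\big(\lambda\|x'\|^2+(1-\lambda)\|x''\|^2\big)\le g(t_\lambda)\le\sup_{\mathcal S_{t_\lambda}}\ell.$$

Let $\epsilon\to0$. The fiber is closed, and it is convex by Step 1, so (F1) gives the claim.

*Step 3: $\mathcal S$ is convex.* Let $u,v\in\mathcal S$, and choose $z\in\mathcal S$ over a point of $\operatorname{ri}\mathcal D$. By (F2) and Step 2, $u_\epsilon=(1-\epsilon)u+\epsilon z$ belongs to $\mathcal S$ and lies over $\operatorname{ri}\mathcal D$. For the same reason, $\lambda u_\epsilon+(1-\lambda)v\in\mathcal S$. Let $\epsilon\to0$ and use closedness. Q.E.D.

### Proof for Theorem 2

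Inequalities (2) and (3) are unchanged if we replace $g(t')$ and $g(t'')$ by $f(x')$ and $f(x'')$ and require the result for all $x'\in\mathcal S_{t'}$ and $x''\in\mathcal S_{t''}$. For (i), apply Proposition 1 with $\lambda=1/2$, $A=\mathcal S_{t'\wedge t''}$ and $B=\mathcal S_{t'\vee t''}$. For (ii), apply it with $A=B=\mathcal S_{t_\lambda}$, so that $H=\operatorname{Conv}(\mathcal W^k\cap\mathcal S_{t_\lambda})$. This proves both parts with closures in (5) and (6).

Under the stated assumptions, $\mathcal W^k\cap A$ and $\mathcal W^k\cap B$ are both compact or both polyhedral. Then $H$ is closed by (F3), and the closures can be dropped. Q.E.D.

### Proof for Proposition 1

For every affine function $\ell$,

$$\sup_H\ell=\lambda\sup_{\mathcal W^k\cap A}\ell+(1-\lambda)\sup_{\mathcal W^k\cap B}\ell.\tag{9}$$

Suppose that $x_\lambda$ is in the closure of $H$. Given $f\in\mathcal F^k$, take $\ell$ from Lemma 1 below. By (9),

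$$\lambda f(x')+(1-\lambda)f(x'')=\ell(x_\lambda)\le\sup_H\ell\le\lambda\sup_Af+(1-\lambda)\sup_Bf.$$

Conversely, assume (7) and let $\ell$ be linear. If $k=3$, apply (7) to $\ell$. If $k\in\{1,2\}$, apply it to the function $f_K$ of Lemma 2 below, which equals $\ell$ at $x'$ and $x''$, and let $K\to\infty$. In either case, (9) gives $\ell(x_\lambda)\le\sup_H\ell$. Since $H$ is convex, (F1) places $x_\lambda$ in its closure. Q.E.D.

**Lemma 1.** *For each $f\in\mathcal F^k$ and $x',x''\in\mathcal X$, some affine function $\ell$ agrees with $f$ at $x'$ and $x''$ and satisfies $\ell\le f$ on $\mathcal W^k$.*

**Proof.** For $k=3$, take $\ell=f$. Otherwise, let $\ell$ interpolate $f$ on $\{x',x'',x'\wedge x''\}$. This is possible because either the set has at most two points, or $x'-x'\wedge x''$ and $x''-x'\wedge x''$ are nonzero with disjoint supports and hence linearly independent. By supermodularity,

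$$\ell(x'\vee x'')=f(x')+f(x'')-f(x'\wedge x'')\le f(x'\vee x'').$$

Thus $f-\ell\ge0$ on $\mathcal W^1$. If $f$ is concave, this inequality extends to the convex hull $\mathcal W^2$. Q.E.D.

**Lemma 2.** *Let $k\in\{1,2\}$, let $\ell$ be linear, and put $f_K=\ell-K\operatorname{dist}(\cdot,\mathcal W^k)^2$ for $K>0$. Then $f_K\in\mathcal F^k$, and $f_K$ attains its maximum on every nonempty closed set. For every closed set $C$,*

$$\lim_{K\to\infty}\sup_Cf_K=\sup_{\mathcal W^k\cap C}\ell.$$

**Proof.** The set $\mathcal W^k$ consists of the points

$$(x'\wedge x'')+a(x'-x'')^++b(x''-x')^+,$$

with $a,b\in\{0,1\}$ for $k=1$ and $a,b\in[0,1]$ for $k=2$. The two direction vectors are nonnegative with disjoint supports, so meets and joins are obtained by taking minima and maxima of the coefficients. Hence $\mathcal W^k$ is a compact sublattice.

Let $v,w\in\mathcal W^k$ be nearest points to $y,z$, respectively. Expanding the squares and applying (4) in each coordinate gives

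$$\|(y\wedge z)-(v\wedge w)\|^2+\|(y\vee z)-(v\vee w)\|^2\le\|y-v\|^2+\|z-w\|^2.$$

Since $v\wedge w,v\vee w\in\mathcal W^k$, the squared distance is submodular. It is convex when $k=2$, because $\mathcal W^2$ is convex. Thus $f_K\in\mathcal F^k$. Moreover, $f_K$ is continuous and tends to $-\infty$ as $\|x\|\to\infty$, so its upper level sets are compact and its maxima are attained.

Finally, $\sup_Cf_K$ is nonincreasing in $K$ and is at least $\sup_{\mathcal W^k\cap C}\ell$. For any real $\gamma>\sup_{\mathcal W^k\cap C}\ell$, the compact sets $\{x\in C:f_K(x)\ge\gamma\}$, $K=1,2,\dots$, are nested. They have no common point, since such a point would lie in $\mathcal W^k\cap C$ and satisfy $\ell\ge\gamma$. One of them is therefore empty, and the limit is at most $\gamma$. Q.E.D.
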